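# Differentiability in Two-Stage Stochastic Nonlinear Programming with Few Random Factors: The Exact Hölder Exponent of the Gradient

Claude

*Autonomous unpublished manuscript*

The expected optimum of a concave second-stage problem is differentiable, under standard boundedness, feasibility and smoothness assumptions, when its $m$ random coefficients have a joint density. We replace the density by a weaker condition and estimate the continuity of the gradient.

We then study additive models whose coefficients are driven by $s<m$ uniformly distributed factors through a map of Hölder smoothness $0<\beta<2$. The supremum of the Hölder exponents that such a map can give to the gradient, simultaneously for all concave second stages, is

$$\alpha^*=\min\Big\{1,\ \frac{s\,\min(1,\,2-\beta)}{\beta m}\Big\}.\tag{1}$$

If the map has a Lipschitz derivative, differentiability fails for some second stage. We also show that an additive perturbation with compact support can give Lipschitz gradients for all concave second stages only if it has a density in $L^{m/(m-1)}$.

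## I. Introduction

Let $\varphi(y)$, $y\in E_m$, be the optimum of a concave parametric problem, and let $Q(u)=\mathbf E\,\varphi(h(u,\xi))$. Kaňková [11, Theorem 7] proved that $Q$ is differentiable under the assumptions recalled below, provided that $h(u,\xi)$ has a density in $E_m$. If $h$ is Lipschitz in the $s$-dimensional vector $\xi$, this requires $s\ge m$. We ask what survives with fewer random factors than coefficients.

The linear case is treated in [10, 13], and a gradient formula for a nonlinear case is given in [12]. It is classical that almost sure differentiability of the integrand can replace the density [15]. Zajíček [16] described the sets on which convex functions can fail to be differentiable, and the measures vanishing on these sets were studied in [9, 1]. These facts give the qualitative parts of Theorems 4 and 5 below, but they give no rate.

Rates are known under assumptions on densities [13, 7]. The closest general estimate is due to Carlier, Delalande and Mérigot [3]. They cover the points of a bounded set near which the subgradient oscillates by $a$ at scale $t$ with $O(a^{-1}t^{1-m})$ balls of radius $8t$. Combined with a bound $Ct^d$ on the mass of such balls, this is useful only for $d>m-1$. Smoothing by averaging along irregular curves is studied in [4, 8]. Those estimates either concern a prescribed function or rest on the Fourier decay or the density of the occupation measure.

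Our main result, Theorem 6, is the exact exponent (1). In particular, in any dimension $m$, one scalar factor moving along a suitable $C^1$ curve gives every concave additive model an $\alpha$-Hölder gradient, for any prescribed $\alpha<1/m$. No Lipschitz curve does this for $\alpha>1/m$. We do not decide whether the supremum (1) is attained.

Part II contains the deterministic estimates. Part III applies them to two-stage problems and ends with examples.

## II. Deterministic Models

### 1. FORMULATION OF THE PROBLEM

Let $X$ be a convex subset of a Euclidean space. Let $Y=Y_1\times Y_2\subset E_m$, $m\ge2$, be compact and convex with non-empty interior, and let $Y_i(\varepsilon_0)$ be the $\varepsilon_0$-neighbourhood of $Y_i$. Put

$$\varphi(y_1,y_2)=\sup\{F(x,y_1): x\in X,\ F_i(x,y_2)\ge0\ \text{for all } i\}.$$

We call this a *concave model* if, as in [11, Theorem 7], for some $\varepsilon_0>0$:

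- $F$ is concave and bounded on $X\times Y_1(\varepsilon_0)$;
- the finitely many $F_i$ are concave on $X\times Y_2(\varepsilon_0)$;
- the feasible set is non-empty for every $y_2\in Y_2(\varepsilon_0)$.

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $E_m$, and let $e_1,\dots,e_m$ be the standard basis. Write

$$\delta_vf(y)=f(y+v)+f(y-v)-2f(y),\qquad \Delta_tf=\sum_{j=1}^m\delta_{te_j}f.$$

**Definition 1.** For a compactly supported probability measure $\mu$ on $E_m$ put

$$\kappa_\mu(t)=\sup_{f\in\mathcal F}\ \frac1t\int\Delta_tf\,d\mu,\qquad t>0 .$$

The measure is *regular* if $\kappa_\mu(t)\to0$ as $t\to0$. It has *order* $\alpha\in(0,1]$ if $\kappa_\mu(t)\le Kt^\alpha$ for some $K$ and all $t>0$.

The function $\kappa_\mu$ is non-decreasing and at most $2m$.

**Definition 2.** A map belongs to $\mathrm{Lip}(\beta)$, $0<\beta\le1$, if it is $\beta$-Hölder. It belongs to $\mathrm{Lip}(\beta)$, $1<\beta\le2$, if it has a $(\beta-1)$-Hölder derivative. For $\Gamma:[0,1]^s\to E_m$, we denote by $\mu_\Gamma$ the image of Lebesgue measure under $\Gamma$.

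Our task in this part is to find the possible orders of $\mu_\Gamma$.

### 2. SOME AUXILIARY ASSERTIONS

**Lemma 1.** For every concave model there are $L>0$ and $f\in\mathcal F$ with $\varphi=-Lf$ on $Y$. Every $f\in\mathcal F$ arises in this way with $L=1$.

*Proof.* The function $\varphi$ is concave and bounded on a neighbourhood of $Y$, so it is $L$-Lipschitz on $Y$ for some $L>0$. Take

$$f(y)=\inf_{y'\in Y}\{-\varphi(y')/L+|y-y'|\}.$$

For the converse take $X=Y_2(\varepsilon_0)$, $F(x,y_1)=-f(y_1,x)$, and the constraints $\pm(x-y_2)\ge0$. □

The same formula extends any Lipschitz convex function on a convex set to a multiple of a member of $\mathcal F$.

For $f\in\mathcal F$ with conjugate $f^*$, put $D(y,q)=f(y)+f^*(q)-q\cdot y\ge0$.

**Lemma 2.** Let $f\in\mathcal F$, $p\in\partial f(y)$ and $t>0$.

a) We have $0\le f(y+v)-f(y)-p\cdot v\le\delta_vf(y)$. If $v=\sum c_iv_i$ with $\sum|c_i|\le1$, then $\delta_vf(y)\le\sum|c_i|\,\delta_{v_i}f(y)$.

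b) For every $q$ we have $t|q-p|_\infty\le D(y,q)+\Delta_tf(y)$. If $q\in\partial f(y')$, then

$$D(y,q)=f(y)-f(y')-q\cdot(y-y')\le(p-q)\cdot(y-y').$$

c) If $q\in\partial f(y')$ and $|y-y'|_1\le t/2$, then $|q-p|_\infty\le2\Delta_tf(y)/t$.

*Proof.* The first part of a) is the subgradient inequality at $y\pm v$. The second holds because $v\mapsto\delta_vf(y)$ is convex, even and zero at the origin.

From $f(y+v)\ge q\cdot(y+v)-f^*(q)$ and a) we get $(q-p)\cdot v\le D(y,q)+\delta_vf(y)$. Take $v=\pm te_j$. The rest of b) follows from $f^*(q)=q\cdot y'-f(y')$ and $f(y')\ge f(y)+p\cdot(y'-y)$.

Under the assumptions of c), b) gives $D(y,q)\le\frac t2|q-p|_\infty$, and c) follows. □

**Lemma 3.** A measure $\mu$ is regular if and only if every $f\in\mathcal F$ is differentiable $\mu$-almost everywhere. If $\mu$ is not regular, some $f\in\mathcal F$ satisfies $\inf_{t>0}t^{-1}\int\Delta_tf\,d\mu>0$.

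*Proof.* As $t\downarrow0$, the bounded quantity $\Delta_tf(y)/t$ decreases. Its limit is zero exactly at the points of differentiability, by Lemma 2c) with $y'=y$. So regularity implies differentiability almost everywhere.

If $\mu$ is not regular, choose $c>0$ and $f_n\in\mathcal F$ with $f_n(0)=0$ and $n\int\Delta_{1/n}f_n\,d\mu\ge c$. A subsequence converges locally uniformly to some $f\in\mathcal F$. Monotonicity in $t$ gives $t^{-1}\int\Delta_tf\,d\mu\ge c$ for all $t>0$. By bounded convergence, $f$ is not differentiable almost everywhere. □

Let $\nu$ be the uniform distribution on $W=[-m^{-1/2},m^{-1/2}]^m$.

**Lemma 4.** For every compactly supported probability measure $\mu$ there are $f\in\mathcal F$ and a coupling of $\mu$ and $\nu$ concentrated on $\{(y,q):q\in\partial f(y)\}$.

*Proof.* By Brenier's theorem [2], there is a convex $\psi$ whose gradient maps $\nu$ to $\mu$. Put $f(y)=\sup_{q\in W}\{q\cdot y-\psi(q)\}$. Then $f\in\mathcal F$, and $q\in\partial f(\nabla\psi(q))$ for $\nu$-almost all $q$. □

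**Lemma 5.** Let $s<m$ and $1<\beta\le2$, and let $\Gamma\in\mathrm{Lip}(\beta)$ be non-constant. After a permutation of coordinates, $\mu_\Gamma$ dominates a positive multiple of the image of Lebesgue measure on a cube $B\subset E_d$ under a map $x\mapsto(x,\gamma(x))$. Here $1\le d\le s$ and $\gamma\in\mathrm{Lip}(\beta)$.

*Proof.* Let $d$ be the maximal rank of $\Gamma'$ in the open cube, and choose a point where it is attained. Split $z=(z^1,z^2)$ and $\Gamma=(\Gamma^1,\Gamma^2)$ so that the $d\times d$ matrix $\partial\Gamma^1/\partial z^1$ is invertible there.

The map $z\mapsto(x,z^2)=(\Gamma^1(z),z^2)$ is a local diffeomorphism with inverse in $\mathrm{Lip}(\beta)$. In these coordinates $\Gamma=(x,\gamma(x,z^2))$. Since the rank is at most $d$, $\gamma$ does not depend on $z^2$. Restrict to a small box in $(x,z^2)$. □

### 3. ASSERTIONS

Put $m'=m/(m-1)$. The first proof uses optimal transport in the manner of the proofs of the Sobolev inequality in [5] and of compensated integrability in [14].

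**Theorem 1.** Let $\mu$ be a compactly supported probability measure, and let $R$ run through a grid of half-open cubes of side $t$. Then

$$\Big(\sum_R\mu(R)^{m'}\Big)^{1/m'}\le2\sqrt m\ \kappa_\mu(mt).\tag{2}$$

A measure of order $\alpha$ vanishes on Borel sets of Hausdorff dimension less than $m\alpha$. A measure of order 1 has a density in $L^{m'}$.

*Proof.* Put $c_R=\mu(R)^{m'}/\sum_{R'}\mu(R')^{m'}$. Apply Lemma 4 to the measure with masses $c_R$ at the centres $y_R$. Then $\partial f(y_R)$ has volume at least $c_R(2/\sqrt m)^m$.

For every $y\in R$, Lemma 2c) places $\partial f(y_R)$ in a cube of side $4\Delta_{mt}f(y)/(mt)$. Therefore $\Delta_{mt}f(y)/(mt)\ge c_R^{1/m}/(2\sqrt m)$ on $R$. Integration gives (2).

Let $\mu$ have order $\alpha$. By (2) and Hölder's inequality, $N$ grid cubes carry mass at most $CN^{1/m}t^\alpha$. A set of dimension less than $d<m\alpha$ can be covered by dyadic cubes of sides $2^{-j}$, $j\ge j_0$, with at most $2^{jd}$ cubes for each $j$ and with $j_0$ arbitrarily large. Its mass is at most $C\sum_{j\ge j_0}2^{j(d/m-\alpha)}$, which tends to zero.

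If $\alpha=1$, (2) says that the densities $\sum_Rt^{-m}\mu(R)\mathbf 1_R$ are bounded in $L^{m'}$. They converge weakly to $\mu$ as $t\to0$, so $\mu$ has a density in $L^{m'}$. □

For $\beta>1$, flatness is a stronger obstruction than dimension.

**Theorem 2.** Let $1\le s<m$, and let $\Gamma:[0,1]^s\to E_m$ belong to $\mathrm{Lip}(\beta)$. If $\beta<2$ and $\mu_\Gamma$ has order $\alpha$, then $\alpha\le\alpha^*$. If $\beta=2$, then $\mu_\Gamma$ is not regular.

*Proof.* For $\beta\le1$ the range of $\Gamma$ has dimension at most $s/\beta$, and Theorem 1 applies. Let $\beta>1$. An atom is not regular, so we may assume $\Gamma$ non-constant and use Lemma 5.

Suppose $\beta=2$. Write $x=(y_1,\dots,y_d)$ and let $\gamma_m$ be the last component of $\gamma$. For large $C$, the function $|y_m-\gamma_m(x)|+C|x|^2$ is a maximum of two Lipschitz convex functions on $B\times E_{m-d}$. It is not differentiable on the graph of $\gamma$. By Lemma 3, $\mu_\Gamma$ is not regular.

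Now suppose $1<\beta<2$ and $\alpha>\alpha^*$. Since $d\le s<m$, we may decrease $\alpha$ so that

$$m\alpha\beta>d(2-\beta),\qquad \theta:=\beta(1+\alpha)<2.\tag{3}$$

Parametrize $B$ affinely by $[-1,2]^d$, and denote the graph map again by $\Gamma$. Then $|\Gamma'(z)v|\ge c|v|$ for some $c>0$, and

$$\int_{[-1,2]^d}\Delta_tf(\Gamma(z))\,dz\le Ct^{1+\alpha}\qquad(f\in\mathcal F,\ t>0).\tag{4}$$

Let $Z$ be uniform on $I=[0,1]^d$. Lemma 4 and disintegration give $f\in\mathcal F$ and a random vector $P$ with law $\nu$ such that $P\in\partial f(\Gamma(Z))$ almost surely. Subdifferentials are closed and convex. We can therefore choose a Borel selection $p(z)\in\partial f(\Gamma(z))$ on $[-1,2]^d$ with $p(Z)=\mathbf E[P\mid Z]$.

*Step 1.* For $|v|_\infty\le1$ put

$$a(z)=p(z+v)-p(z),\qquad c(z)=\Gamma(z+v)-\Gamma(z),\qquad M(v)=\int_Ia\cdot c\,dz .$$

We show, by a dyadic argument of Marchaud type (cf. [6]), that

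$$M(v)\le C|v|^\theta.\tag{5}$$

Note that $0\le a\cdot c\le C|v|$. For $|v|_\infty\le1/2$, the parallelogram identity gives

$$M(2v)+\int_I[a(z+v)-a(z)]\cdot[c(z+v)-c(z)]\,dz=2\int_Ia\cdot c+2\int_{I+v}a\cdot c=4M(v)+O(|v|^2).$$

We have $|c(z+v)-c(z)|\le C|v|^\beta$. By Lemma 2b), $t|a(z)|_\infty\le a(z)\cdot c(z)+\Delta_tf(\Gamma(z))$. Together with (4), this yields

$$4M(v)\le M(2v)+C|v|^2+C|v|^\beta\Big(\frac{M(v)+|v|^2}{t}+t^\alpha\Big).$$

Take $t=N|v|^\beta$, with $N$ so large that $\lambda=2^\theta/(4-C/N)$ lies in $(0,1)$. Then

$$\frac{M(v)}{|v|^\theta}\le\lambda\,\frac{M(2v)}{|2v|^\theta}+C'.$$

The left side is bounded for $1/2<|v|_\infty\le1$, so iteration proves (5).

*Step 2.* Divide $I$ into cubes $R$ of side $\rho$, put $t=\rho^\beta$, and define

$$J_R(q)=\rho^{-d}\int_R\big[D(\Gamma(z),q)+\Delta_tf(\Gamma(z))\big]\,dz .$$

By Lemma 2b),

$$\mathbf E[D(\Gamma(z),P)\mid Z]=D(\Gamma(z),p(Z))\le(p(z)-p(Z))\cdot(\Gamma(z)-\Gamma(Z)).$$

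If $R(Z)$ is the cube containing $Z$, then (4) and (5) give

$$\mathbf E\,J_{R(Z)}(P)\le\rho^{-d}\int_{|v|_\infty\le\rho}M(v)\,dv+Ct^{1+\alpha}\le C_1\rho^\theta .$$

Hence the sets $W_R=\{q:J_R(q)\le2C_1\rho^\theta\}$ satisfy $\nu(\bigcup_RW_R)\ge1/2$.

Let $q,q'\in W_R$. Averaging Lemma 2b) over $R$ gives $|q-q'|\le C\rho^{\theta-\beta}$. The function

$$D(\Gamma(z),q)-D(\Gamma(z),q')=\text{const}-(q-q')\cdot\Gamma(z)$$

has mean absolute value at most $C\rho^\theta$ on $R$. Replacing $\Gamma$ by its first-order Taylor polynomial at the centre $z_R$ changes this function by at most $C|q-q'|\rho^\beta\le C\rho^\theta$. The resulting affine function therefore has gradient at most $C\rho^{\theta-1}$. Thus the projection of $q-q'$ on the range of $\Gamma'(z_R)$ has length at most $C\rho^{\theta-1}$.

Each $W_R$ consequently has volume at most $C\rho^{d(\theta-1)+(m-d)(\theta-\beta)}$. Summing over the $\rho^{-d}$ cubes gives

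$$1/2\le C\rho^{\,m\alpha\beta-d(2-\beta)}.$$

As $\rho\to0$ this contradicts (3). □

The bound can be approached by a lacunary series of Weierstrass–Takagi type. We add one wave in one direction at a time, as in Nash's corrugation method.

**Theorem 3.** Let $1\le s<m$, $0<\beta<2$ and $0<\alpha_0<\alpha^*$. There is $\Gamma:[0,1]^s\to E_m$ in $\mathrm{Lip}(\beta)$ such that $\mu_\Gamma$ has order $\alpha_0$. For $\beta\ge1$ it can be chosen of class $C^1$ and of the form $\Gamma(z)=(\gamma(z),z)$.

*Proof.* The case $\beta=1$ follows from the case $\beta>1$, because $\alpha^*$ is continuous in $\beta$. Assume $\beta\ne1$. Write $\alpha=\alpha^*$ and $\sigma=s\min(1,2-\beta)$. Then

$$\alpha\le1,\qquad \alpha\beta m\le\sigma,\qquad\beta(1+\alpha)\le2.\tag{6}$$

Let $b$ be a sufficiently large integer. In this proof the constants $C$ **do not depend on $b$**.

*Step 1: the map.* Put $\lambda_n=b^{-n}$, $t_n=\lambda_n^\beta$ and $\varepsilon=b^{-\sigma}\ge b^{-s}$. Mollify $\operatorname{dist}(x,\mathbb Z)$ to obtain a smooth 1-periodic function $w$ with

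$$|w|\le1,\qquad|w'|\le1,\qquad|w''|\le C/\varepsilon,\qquad\int_0^1|w''|\le4,$$

and with $|w'|=1$ outside two intervals of length $\varepsilon$ per period.

If $\beta>1$, put $k=m-s$ and $\Gamma_0(z)=(0,z)\in E_k\times E_s$. If $\beta<1$, put $k=m$ and $\Gamma_0=0$. Let $i(n)\in\{1,\dots,s\}$ and $j(n)\in\{1,\dots,k\}$ be congruent to $n$ modulo $s$ and $k$ respectively. On $E_s$ define

$$\Gamma_n(z)=\Gamma_0(z)+\sum_{l=1}^nt_l\,w(z_{i(l)}/\lambda_l)\,e_{j(l)},\qquad\Gamma=\lim_n\Gamma_n .$$

For $0<\chi<1$ we have $\sum_l\lambda_l^\chi\min(1,|v|/\lambda_l)=O(|v|^\chi)$. Applying this with $\chi=\beta$ to the series, or with $\chi=\beta-1$ to its derivative, shows that $\Gamma\in\mathrm{Lip}(\beta)$.

Put $\tau_n=\partial\Gamma_n/\partial z_{i(n)}$. For $n>s$,

$$\lambda_n\tau_n(z)=\lambda_n\tau_{n-s}(z)+t_n\,w'(z_{i(n)}/\lambda_n)\,e_{j(n)}.\tag{7}$$

*Step 2: averages over grids.* Let $A_n$ consist of the points of $[0,1)^s$ whose coordinate $i(l)$ is an integer multiple of $\lambda_l$, for $l=n+1,\dots,n+s$. Write $e'_i$ for the basis vectors of $E_s$. Then $A_n$ is the disjoint union of the sets

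$$A_{n-1}+x\lambda_ne'_{i(n)},\qquad x\in T:=\{0,b^{-s},\dots,1-b^{-s}\}.\tag{8}$$

By periodicity, $\Gamma-\Gamma_n$ is constant on every translate of $A_n$.

For a bounded continuous field $V:E_s\to E_m$ define

$$[V]_n=\sup_{f\in\mathcal F,\ a\in E_s}\ \frac1{|A_n|}\sum_{z\in a+A_n}\delta_{V(z)}f(\Gamma(z)).$$

By (8), $[V]_n\le[V]_{n-1}$. Averaging over $a$ in one cell of the grid gives

$$\int_{[0,1]^s}\delta_{V(z)}f(\Gamma(z))\,dz\le[V]_n.\tag{9}$$

For $n>s$ put

$$G_n=[\Lambda\lambda_n\tau_{n-s}]_{n-1}+\sum_{j=1}^k[\Lambda t_ne_j]_{n-1},$$

where the absolute constant $\Lambda$ is fixed in the next step.

*Step 3: tangential differences.* We claim that

$$[\rho\lambda_n\tau_n]_n\le C\rho\,(\rho+b^{-s})\,G_n\qquad(n>s,\ 0<\rho\le1).\tag{10}$$

Fix $f$, $a$ and $z\in a+A_{n-1}$. On the span of $\tau_{n-s}(z),e_1,\dots,e_k$ use the norm

$$\|v\|=\min\Big\{\sum_{j=0}^k|c_j|:\ v=c_0\lambda_n\tau_{n-s}(z)+\sum_{j=1}^kc_jt_ne_j\Big\}.$$

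Consider the curve $c(x)=\Gamma_n(z+x\lambda_ne'_{i(n)})-\Gamma_n(z)$ for $-1\le x\le2$. By (7), $\|c'(0)\|\le2$.

The $n$-th wave contributes at most 12 to $\int_{-1}^2\|c''\|$. The waves $n-s,n-2s,\dots$ contribute to $\|c''(x)\|$ at most

$$\frac C\varepsilon\sum_{l\ge1}b^{-ls(2-\beta)}\le2C,$$

since $\sigma\le s(2-\beta)$. The other waves contribute nothing. So $\int_{-1}^2\|c''\|\le C_0$ for an absolute constant $C_0$. It follows that $\|c'\|\le2+C_0$ and $\|c\|\le2(2+C_0)$. Fix $\Lambda=3(2+C_0)+1$.

Choose $p\in\partial f(\Gamma(z))$ and put

$$\tilde f(v)=f(\Gamma(z)+v)-f(\Gamma(z))-p\cdot v,$$

$$S(z)=\delta_{\Lambda\lambda_n\tau_{n-s}(z)}f(\Gamma(z))+\sum_{j=1}^k\delta_{\Lambda t_ne_j}f(\Gamma(z)).$$

By Lemma 2a), $0\le\tilde f\le S(z)$ on the ball $\|v\|\le\Lambda$. Being convex, $\tilde f$ is $S(z)$-Lipschitz in this norm on the ball $\|v\|\le\Lambda-1$. Hence $\psi=\tilde f\circ c$ is $CS(z)$-Lipschitz.

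First let $\rho$ be a multiple of $b^{-s}$. For $x\in T$ and $z'=z+x\lambda_ne'_{i(n)}$, we have $\Gamma(z')=\Gamma(z)+c(x)$ and $\lambda_n\tau_n(z')=c'(x)$. Comparing $c(x)\pm\rho c'(x)$ with $c(x\pm\rho)$ by Taylor's formula gives

$$\delta_{\rho\lambda_n\tau_n(z')}f(\Gamma(z'))\le\big[\psi(x+\rho)+\psi(x-\rho)-2\psi(x)\big]+S(z)\,\rho\int_{x-\rho}^{x+\rho}\|c''\|.$$

Sum over $x\in T$. The brackets telescope to $2\rho b^s$ first differences of $\psi$ with step $\rho$, each at most $CS(z)\rho$ in absolute value. Each point lies in at most $3\rho b^s$ of the intervals of integration. So the mean over $T$ is at most $C\rho^2S(z)$.

Averaging over $z$ and using (8) gives $[\rho\lambda_n\tau_n]_n\le C\rho^2G_n$.

For general $\rho$, round up to the next multiple $\rho'\le\rho+b^{-s}$. Lemma 2a) gives $[\rho\lambda_n\tau_n]_n\le(\rho/\rho')[\rho'\lambda_n\tau_n]_n$, which proves (10).

*Step 4: the recursion.* Let $n>2s+k$ and $H=\max_{s<l<n}G_l/t_l^{1+\alpha}$. We claim that

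$$G_n\le CH\,t_n^{1+\alpha}.\tag{11}$$

By (10) at index $n-s$ with $\rho=\Lambda b^{-s}$, the first term of $G_n$ is at most $Cb^{-2s}G_{n-s}$. By (6), this is at most $CHt_n^{1+\alpha}$.

Now fix $j\le k$ and choose $l\in\{n-k,\dots,n-1\}$ with $j(l)=j$. Put

$$\zeta=t_n/t_l\in[b^{-\beta k},b^{-\beta}],\qquad\rho=2\Lambda\zeta\le1 .$$

Where $|w'(z_{i(l)}/\lambda_l)|=1$, identity (7) reads

$$\Lambda t_ne_j=\pm\tfrac12\big(\rho\lambda_l\tau_l(z)-\rho\lambda_l\tau_{l-s}(z)\big).$$

Each translate of $A_l$ splits into $b^s$ translates of $A_{l-1}$, and on each of these $w'(z_{i(l)}/\lambda_l)$ is constant. The fraction on which it differs from $\pm1$ is at most $2(\varepsilon+b^{-s})\le4\varepsilon$. On those we use $[\Lambda t_ne_j]_{l-1}\le\zeta G_l$. Since a translate of $A_{n-1}$ is a disjoint union of translates of $A_l$, Lemma 2a) gives

$$[\Lambda t_ne_j]_{n-1}\le[\rho\lambda_l\tau_l]_l+4\varepsilon\zeta G_l+[\rho\lambda_l\tau_{l-s}]_{n-1}.\tag{12}$$

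By (10), the first two terms on the right total at most $C\zeta(\zeta+\varepsilon)G_l$. By (6), $\zeta\le\zeta^\alpha$ and $\varepsilon\le b^{-\alpha\beta k}\le\zeta^\alpha$. These terms are thus at most $CHt_n^{1+\alpha}$. For the last term we distinguish two cases.

If $\beta>1$, then $\alpha\beta m=s(2-\beta)$, that is, $2s-s\beta(1+\alpha)=\alpha\beta k$. Apply (10) at index $l-s$, with $\rho b^{-s}$ in place of $\rho$. The last term of (12) is at most

$$C\zeta b^{-2s}G_{l-s}\le CH\zeta\,b^{-\alpha\beta k}\,t_l^{1+\alpha}\le CHt_n^{1+\alpha}.$$

If $\beta<1$, summing a geometric series gives $|\tau_{l-s}|_1\le2\lambda_{l-s}^{\beta-1}$. Hence $|\rho\lambda_l\tau_{l-s}|_1\le4\Lambda t_nb^{-s(1-\beta)}$. Since $k=m$, Lemma 2a) bounds the last term of (12) by $4b^{-s(1-\beta)}G_n\le G_n/(2m)$.

Sum over $j$, and in the second case move $G_n/2$ to the left side. This proves (11). By induction, $G_n\le K_bC^nt_n^{1+\alpha}$, where $C\ge1$ and only $K_b$ depends on $b$.

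*Step 5: conclusion.* Let $n>2s$. For $j\le k$, (9) gives $\int\delta_{t_ne_j}f\,d\mu_\Gamma\le G_n$.

If $\beta>1$, the directions $e_{k+i}$, $1\le i\le s$, remain. Choose $l\in\{n-s+1,\dots,n\}$ with $i(l)=i$. The vector $\tau_{l-s}-e_{k+i}$ lies in the span of $e_1,\dots,e_k$, and its $\ell_1$-norm is at most $\sum_{l'\ge1}\lambda_{l'}^{\beta-1}\le1$. Since $t_n\le t_l\le\lambda_l$ and $\Lambda\ge2$, Lemma 2a) and (9) give $\int\delta_{t_ne_{k+i}}f\,d\mu_\Gamma\le G_l$.

Altogether,

$$\kappa_{\mu_\Gamma}(t_n)\le K_b'C^nt_n^\alpha=K_b'\,t_n^{\,\alpha-\log C/(\beta\log b)}.$$

Choose $b$ so large that the last exponent is at least $\alpha_0$. Since $\kappa_{\mu_\Gamma}$ is monotone and bounded and $t_{n+1}/t_n$ is constant, $\mu_\Gamma$ has order $\alpha_0$. □

## III. Stochastic Models

### 1. FORMULATION OF THE TWO-STAGE PROBLEM

Let $\varphi$ come from a concave model, with $L$ as in Lemma 1. Let $U\subset E_r$ be convex, and let $\xi$ be a random vector with values in $\mathcal Z\subset E_s$. Let $h:U\times\mathcal Z\to\operatorname{int}Y$ be measurable in $z$ and differentiable in $u$, with Jacobian $h_u$. Assume

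$$|h(u,z)-h(u',z)|\le g(z)\,|u-u'|,\qquad\mathbf E\,g(\xi)<\infty .$$

The first stage maximizes $Q(u)=\mathbf E\,\varphi(h(u,\xi))$ over $U$. We write $\mu_u$ for the law of $h(u,\xi)$.

These conditions hold in [11, Theorem 7], which also assumes that every $\mu_u$ is absolutely continuous. Absolutely continuous laws are regular by Lemma 3, so the next theorem contains that result.

### 2. DIFFERENTIABILITY OF THE FUNCTION $Q$

**Theorem 4.** If $u\in\operatorname{int}U$ and $\mu_u$ is regular, then $Q$ is differentiable at $u$, and

$$\nabla Q(u)=\mathbf E\big[h_u(u,\xi)^{\mathsf T}\nabla\varphi(h(u,\xi))\big].$$

If $u'\ne u$ is another such point, then for every $N>0$,

$$\frac{|\nabla Q(u)-\nabla Q(u')|}{L}\le\mathbf E\|h_u(u,\xi)-h_u(u',\xi)\|+2\sqrt m\,N\,\kappa_{\mu_u}\big(2\sqrt m\,N|u-u'|\big)+2\,\mathbf E\big[g(\xi)\mathbf 1_{g(\xi)>N}\big].$$

In particular, $\nabla Q$ is $\alpha$-Hölder on $\operatorname{int}U$ if $g$ is bounded, $h_u(\cdot,z)$ is $\alpha$-Hölder with an integrable constant, and the laws $\mu_u$ have order $\alpha$ with a common constant.

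*Proof.* By Lemmas 1 and 3, $\varphi(h(\cdot,\xi))$ is almost surely differentiable at $u$. Its first-order remainder, divided by the length of the increment, is at most $2Lg(\xi)$. Dominated convergence gives the first assertion.

Put $y=h(u,\xi)$ and $y'=h(u',\xi)$. The gradient formula bounds the left side of the inequality by

$$\mathbf E\|h_u(u,\xi)-h_u(u',\xi)\|+\mathbf E\big[g(\xi)\,|\nabla f(y)-\nabla f(y')|\big].$$

Where $g(\xi)\le N$, apply Lemma 2c) with $t=2\sqrt m\,N|u-u'|$. Elsewhere use $|\nabla f|\le1$. □

We call the problem *additive* if $U$ is the closed unit ball of $E_m$ and $h(u,z)=u+\Gamma(z)$ with $\Gamma$ bounded and measurable. Let $\mu$ be the law of $\Gamma(\xi)$, and fix $Y$ with $U+\Gamma(\mathcal Z)\subset\operatorname{int}Y$. For additive problems our conditions are also necessary.

**Theorem 5.** Consider an additive problem, and let $0<\alpha\le1$.

1. $Q$ is differentiable on $\operatorname{int}U$ for every concave model if and only if $\mu$ is regular. If $\mu$ is not regular, some model fails at $u=0$.
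2. $Q$ has an $\alpha$-Hölder gradient on $\operatorname{int}U$ for every concave model if and only if $\mu$ has order $\alpha$.
3. If the conditions in 2 hold, $\mu$ vanishes on Borel sets of dimension less than $m\alpha$. If they hold with $\alpha=1$, $\mu$ has a density in $L^{m/(m-1)}$.

*Proof.* The function $\kappa_\mu$ is unchanged by translations of $\mu$, so sufficiency in 1 and 2 follows from Theorem 4.

By Lemma 1, each $f\in\mathcal F$ gives a model with $\Delta_tQ(0)=-\int\Delta_tf\,d\mu$ for $t<1$. If $\mu$ is not regular, Lemma 3 gives an $f$ for which this is not $o(t)$. Then $Q$ is not differentiable at 0.

If $\mu$ does not have order $\alpha$, there are $t_n\to0$ and $f_n\in\mathcal F$ with $f_n(0)=0$ and $\int\Delta_{t_n}f_n\,d\mu\ge4^nt_n^{1+\alpha}$. For $f=\sum_{n\ge1}2^{-n}f_n\in\mathcal F$ we obtain $|\Delta_{t_n}Q(0)|\ge2^nt_n^{1+\alpha}$. This excludes an $\alpha$-Hölder gradient.

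Assertion 3 is Theorem 1. □

We now state the main result.

**Theorem 6.** Let $1\le s<m$. Let $\xi$ have a density on $[0,1]^s$ lying between two positive constants, and consider additive problems $h(u,z)=u+\Gamma(z)$.

1. If $0<\beta<2$ and $0<\alpha<\alpha^*$, there is $\Gamma\in\mathrm{Lip}(\beta)$ such that $Q$ has an $\alpha$-Hölder gradient on $\operatorname{int}U$ for every concave model.
2. If $0<\beta<2$ and $\alpha^*<\alpha\le1$, then for every $\Gamma\in\mathrm{Lip}(\beta)$ there is a concave model for which $Q$ has no $\alpha$-Hölder gradient on $\operatorname{int}U$.
3. For every $\Gamma\in\mathrm{Lip}(2)$ there is a concave model for which $Q$ is not differentiable at 0.

*Proof.* The law of $\Gamma(\xi)$ lies between two positive multiples of $\mu_\Gamma$. The two measures therefore have the same orders, and one is regular exactly when the other is. Apply Theorems 2, 3 and 5. □

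**Remark 1.** For $\beta>s/m$, the range of $\Gamma$ has dimension at most $s/\beta<m$. Every law $\mu_u$ in Theorem 6 is then singular, so [11, Theorem 7] does not apply.

The maps of Theorem 3 are specially constructed. Differentiability alone, however, is typical.

**Corollary 1.** Let $1\le s<m$. There is a dense $G_\delta$ set of maps $\Gamma\in C^1([0,1]^s;E_m)$ with the following property. For every absolutely continuous $\xi$ in $[0,1]^s$ and every concave model, the additive problem has $Q$ differentiable on $\operatorname{int}U$.

*Proof.* By Lemma 3, a law absolutely continuous with respect to a regular one is regular. It suffices to show that the maps with regular $\mu_\Gamma$ form a dense $G_\delta$ set.

For fixed $t$, $\kappa_{\mu_\Gamma}(t)$ is continuous in $\Gamma$ for the uniform norm. So the condition $\inf_t\kappa_{\mu_\Gamma}(t)=0$ defines a $G_\delta$ set.

For density, take $\Gamma^*(z)=(\gamma(z),z)$ from Theorem 3 with $\beta=3/2$. Take any polynomial map $\Pi=(\Pi_1,\Pi_2)$ into $E_{m-s}\times E_s$. By Fubini's theorem there are arbitrarily small $\eta>0$ such that $\Pi_2'(z)+\eta\,\mathrm{Id}$ is invertible for almost all $z$. The map $\Phi(x,z)=\Pi(z)+\eta(x,z)$ is then a local diffeomorphism at $\Gamma^*(z)$ for almost all $z$.

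Let $f\in\mathcal F$. We have $f\circ\Phi=\sup_{|q|\le1}\{q\cdot\Phi-f^*(q)\}$. So, for large $C$, the function $f\circ\Phi+C|\cdot|^2$ is convex and Lipschitz on an open ball containing the range of $\Gamma^*$. By Lemma 3 it is differentiable at $\Gamma^*(z)$ for almost all $z$.

Hence $f$ is differentiable at $\Phi(\Gamma^*(z))=\Pi(z)+\eta\Gamma^*(z)$ for almost all $z$. By Lemma 3, $\mu_{\Pi+\eta\Gamma^*}$ is regular. Such maps are dense in $C^1$. □

### 3. EXAMPLES

**Example 1.** The positive part of Theorem 6 is not confined to additive problems. Take $\xi$, $\alpha$ and $\Gamma$ as in its first assertion, and let

$$h(u,z)=a(u)+B(u)\Gamma(z)$$

map into $\operatorname{int}Y$. Assume that $U$ is compact, $a$ and $B$ are of class $C^2$ near $U$, and every $B(u)$ is invertible.

Put $c=\max_{u,j}|B(u)^{-1}e_j|_1$. Lemma 2a), applied to $y\mapsto f(a(u)+B(u)y)/\|B(u)\|$, gives

$$\kappa_{\mu_u}(t)\le mc\,\|B(u)\|\,\kappa_\mu(ct).$$

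By Theorem 4, $\nabla Q$ is $\alpha$-Hölder for every concave model.

**Example 2.** The dimension $m\alpha$ in Theorem 5 is sharp. For $0<\alpha<1$, let $\mu$ be the product of $m$ copies of the natural measure on a self-similar Cantor set of dimension $\alpha$. Its support has dimension $m\alpha$.

A convex 1-Lipschitz function $\psi$ of one variable satisfies $\delta_t\psi(x)=\int(t-|x-a|)_+\,\psi''(da)$, and $\psi''$ has mass at most 2. The Cantor measure gives mass $O(t^\alpha)$ to intervals of length $2t$. By Fubini's theorem, $\mu$ has order $\alpha$.

**Example 3.** The exponent $m/(m-1)$ in Theorem 5 is sharp. A compactly supported density $\varrho\in W^{1,1}(E_m)$ has order 1, because

$$\int\varrho\,\delta_{te_j}f=-\int[f(y+te_j)-f(y)]\,[\varrho(y+te_j)-\varrho(y)]\,dy\le t^2\|\partial_j\varrho\|_{L^1}.$$

Given $p>m/(m-1)$, such a density may be proportional to $|y|^{-m/p}$ near the origin. It then does not belong to $L^p$.
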